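# Over-Relaxing the Random-Fixed Projected Algorithm: The Exact Threshold Over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed random-fixed projected algorithm minimizes a sum of $n$ convex functions over an unbalanced digraph by letting each node take a relaxed projection toward the epigraph of its own objective. Existing analyses confine the relaxation parameter $\beta$ to $(0,2)$. We determine how large it can be. For $L$-Lipschitz objectives, the critical value $\beta^*$ is given by
$$\frac{1+L^2}{\beta^*}=\sup_{\mu>1}\Big\{\frac{L^2}{\mu+1}-\frac1{\mu^n-1}\Big\}.$$
Below it, the algorithm converges almost surely over every uniformly strongly connected time-varying digraph. Above it, the algorithm can diverge exponentially on a fixed directed ring. The proof uses an invariant convex set built from a geometric mean of the epigraph variables. Finally, we show that on complete unbalanced digraphs every tuning with $\beta\le2$ can need $\Omega(n)$ iterations for constant accuracy, while an admissible over-relaxed tuning needs a number independent of $n$.

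## 1. Introduction

Distributed gradient descent with row-stochastic weights minimizes a weighted sum of the local objectives, with weights set by the network. Several methods remove this bias, including push-sum (Nedić and Olshevsky, 2015), estimation of the Perron vector (Mai and Abed, 2019), and a recent scheme for time-varying row-stochastic digraphs (Liang et al., 2025). Xie et al. (2017) remove it by passing to the epigraph form. In their *distributed random-fixed projected* algorithm (D-RFP), each node takes one step toward a randomly chosen local constraint and one "fixed" step toward the epigraph of its objective. Xie et al. (2018) extend D-RFP to time-varying digraphs, and Li et al. (2021) use the epigraph form with asynchronous broadcasts.

Both steps are relaxed projections in the sense of Agmon (1954), Motzkin and Schoenberg (1954) and Polyak (1969). Their randomized version is studied by Nedić (2011) and, more recently, Chakraborty and Nedić (2026). D-RFP inherits the classical range $\beta\in(0,2)$, in which a step approaches every feasible point. This property is called Fejér monotonicity. Goffin (1980) relates the behavior for $\beta\le2$ to the angles of the feasible set.

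Parameters above 2 are known to be admissible when Fejér monotonicity survives on average. This happens for centrally averaged parallel projections (Pierra, 1984; Censor et al., 2001; Nedić and Necoara, 2019) and for random relaxations (Combettes and Madariaga, 2025). An arbitrary digraph provides no such averaging, since it may pass a state from node to node almost unchanged.

We ask for the true range of $\beta$ in the fixed step. The answer is an explicit threshold $\beta^*(n,L)$, which always exceeds $2+2/L^2$ and tends to this number as $n\to\infty$. To our knowledge, neither the threshold nor convergence of D-RFP for any $\beta\ge2$ was known. The enlarged range also saves a factor of order $n$ in iterations on some networks.

Section 2 states the problem and explains why over-relaxation is attractive. Section 3 gives the algorithm and the threshold. Convergence below the threshold is proved in Section 4. Section 5 proves divergence above it and the speed-up, and Section 6 concludes.

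**Notation:** $\|\cdot\|$ is the Euclidean norm, $1_n$ the all-ones vector, $e_j$ the $j$th unit vector, and $[t]_j$ the $j$th entry of $t$. We write $a_+=\max\{a,0\}$, and $\Pi_X$ for the projection onto $X$.

## 2. Problem Formulation and Motivation

### 2.1 Distributed constrained optimization

A network of $n$ nodes solves
$$\min_{x\in X}\ F(x)=\sum_{j=1}^nf_j(x)\quad\text{s.t. } g_j^l(x)\le0,\quad 1\le j\le n,\ 1\le l\le\tau_j. \tag{1}$$
The set $X\subseteq\mathbb R^m$ is closed, convex and known to all nodes. The convex functions $f_j,g_j^l:\mathbb R^m\to\mathbb R$ are known only to node $j$. Let $X_0$ be the feasible set. At time $k$, node $j$ gives weight $a_{ji}^k$ to the state of node $i$.

**Assumption 1** (Network). The matrices $A^k=(a_{ji}^k)$ are row-stochastic with positive diagonals, and their positive entries are bounded away from zero. For some $B$, the union of any $B$ consecutive digraphs is strongly connected.

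**Lemma 1** (see Xie et al., 2018, Lemma 2). Under Assumption 1, there are stochastic vectors $\pi^k$ and constants $\eta>0$, $C_0>0$, $\xi\in(0,1)$ such that, for all $i,j$ and $s\ge k$,
$$\pi_i^k\ge\eta,\qquad(\pi^{k+1})^TA^k=(\pi^k)^T,\qquad\big|[A^{s-1}\cdots A^k]_{ij}-\pi_j^k\big|\le C_0\xi^{s-k}.$$

### 2.2 Review of the epigraph form and motivation

Put $\theta=(x,t)\in\mathbb R^m\times\mathbb R^n$ and $c=(0,1_n)$. The epigraph form of (1) minimizes $c^T\theta$ over
$$\Theta_0=\{(x,t): x\in X_0,\ f_j(x)\le[t]_j\text{ for all }j\}.$$
Its solutions are the points $(x^*,f(x^*))$, where $x^*$ solves (1) and $f=(f_1,\dots,f_n)$.

Only node $j$ ever raises the coordinate $[t]_j$, and its correction enters the network average with weight $\pi_j^{k+1}$, typically about $1/n$. With $\beta<2$, the average thus rises by only $O(1/n)$ times the local residual per iteration. This suggests taking $\beta$ of order $n$. The obstacle is that for $\beta>2$ a step can increase the distance to a solution, so the usual proofs fail.

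## 3. The Over-Relaxed Algorithm and Its Threshold

### 3.1 Over-relaxed D-RFP

Node $j$ holds $\theta_j^k=(x_j^k,t_j^k)$, starting from a given point with $x_j^0\in X$. At time $k\ge0$ it draws $\omega=\omega_j^k\in\{1,\dots,\tau_j\}$ and computes
$$y_j^k=\sum_ia_{ji}^kx_i^k,\qquad p_j^k=\sum_ia_{ji}^kt_i^k-\zeta_k1_n, \tag{2a}$$
$$z_j^k=y_j^k-\beta_0\frac{g_j^\omega(y_j^k)_+}{\|u_j^k\|^2}u_j^k, \tag{2b}$$
$$\lambda_j^k=\beta_j\frac{(f_j(z_j^k)-[p_j^k]_j)_+}{1+\|v_j^k\|^2}, \tag{2c}$$
$$x_j^{k+1}=\Pi_X(z_j^k-\lambda_j^kv_j^k),\qquad t_j^{k+1}=p_j^k+\lambda_j^ke_j. \tag{2d}$$
Here $u_j^k\in\partial g_j^\omega(y_j^k)$ and $v_j^k\in\partial f_j(z_j^k)$ are chosen by measurable rules that do not use future draws. We set $z_j^k=y_j^k$ if the drawn constraint is satisfied or node $j$ has no constraints.

This is Algorithm 1 of Xie et al. (2017), with separate parameters for the random and fixed steps. We keep $\beta_0\in(0,2)$. That range cannot be enlarged, since the constraint $|x|\le0$ gives $z=(1-\beta_0)y$.

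### 3.2 The critical parameter

For $\nu,L>0$ define
$$\phi(\nu,L)=\sup_{\mu>1}\Big\{\frac{L^2}{\mu+1}-\frac1{\mu^\nu-1}\Big\},\qquad\beta^*(\nu,L)=\frac{1+L^2}{\phi(\nu,L)}, \tag{3}$$
with $\beta^*=\infty$ when $\phi=0$.

**Lemma 2** (Properties of the threshold).

(a) The function $\phi$ is continuous, nondecreasing in $\nu$, and satisfies $0\le\phi<L^2/2$. In particular, $\beta^*(\nu,L)>2+2/L^2$.

(b) For one and two nodes,
$$\beta^*(1,L)=\frac{2(1+L^2)}{(L-1)_+^2},\qquad\beta^*(2,L)=\frac{4(1+L^2)}{(\sqrt{2L^2+1}-1)^2}.$$

(c) For fixed $L$ and $n\to\infty$,
$$\beta^*(n,L)=\Big(2+\frac2{L^2}\Big)\Big(1+\frac{\ln n+O(1)}{2n}\Big).$$

*Proof.* The substitution $\mu=e^{y/\nu}$ gives
$$\frac{L^2}2-\phi(\nu,L)=\inf_{y>0}\Big\{\frac{L^2}2\tanh\frac y{2\nu}+\frac1{e^y-1}\Big\}. \tag{4}$$
The infimum is positive, at most $L^2/2$, and nonincreasing in $\nu$. The derivative of $\tanh(y/2\nu)$ with respect to $\ln\nu$ is bounded uniformly in $y$, which gives continuity. This proves (a).

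For (b), the supremum with $\nu=1$ is zero if $L\le1$, and is otherwise attained at $\mu=(L+1)/(L-1)$. With $\nu=2$ it is attained at $\mu=1+(1+\sqrt{2L^2+1})/L^2$.

For (c), the choice $y=\ln n$ bounds (4) above by $L^2\ln n/(4n)+O(1/n)$. For $y\ge\ln n$, the first term alone gives the matching lower bound. For $y\le\ln n$, the braces are at least $L^2y/(4n)+e^{-y}-O(1/n)$, and
$$\frac{L^2y}{4n}+e^{-y}\ge\frac{L^2}{4n}\Big(1+\ln\frac{4n}{L^2}\Big).\qquad\square$$

For example, when $L=1$ the threshold is infinite for one node, about $14.9$ for two nodes and $5.2$ for ten, and it tends to $4$.

## 4. Convergence Analysis

**Assumption 2** (Problem data). Problem (1) has a solution. Each $f_j$ is $L_j$-Lipschitz and each $g_j^l$ is $D$-Lipschitz. For some $\Gamma$,
$$\operatorname{dist}(x,X_0)\le\Gamma\max_{j,l}g_j^l(x)_+\quad\text{for all }x\in X.$$

**Assumption 3** (Randomization and step sizes). The $\omega_j^k$ are independent and uniformly distributed. The steps satisfy $\zeta_k>0$, $\sum\zeta_k=\infty$ and $\sum\zeta_k^2<\infty$.

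The error bound in Assumption 2 is the regularity condition of Nedić (2011); it is not stated in Xie et al. (2017). It is vacuous without local constraints. It holds for affine constraints over a polyhedron $X$, and under Slater's condition when $X$ is bounded.

**Theorem 1** (Almost sure convergence). Let Assumptions 1–3 hold. Suppose there are $\nu_1,\dots,\nu_n>0$ with
$$\sum_j\frac1{\nu_j}\le1\qquad\text{and}\qquad0<\beta_j<\beta^*(\nu_j,L_j)\quad\text{for all }j.$$
Then, almost surely, there is a solution $x^*$ of (1) such that $\theta_j^k\to(x^*,f(x^*))$ for every $j$. In particular, this holds if $L_j=L$ and $\beta_j=\beta\in(0,\beta^*(n,L))$ for all $j$.

**Remark 1.** By Lemma 2(a), the choice $\beta_j\le2+2/L_j^2$ is always admissible. A node can make it without knowing anything about the network.

The proof has three parts. Lemma 3 shows that an overshoot in $x$ is paid for by a relative increase of one epigraph variable. Lemma 4 uses this to bound the total correction over any time window. Proposition 1 then shows that the distance to $\Theta_0$ is square summable, which controls the error term in the usual quadratic inequality (Lemma 5).

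Throughout, the hypotheses of Theorem 1 are in force. The letter $C$ denotes positive constants that do not depend on the time, the window, the reference point or the sample path.

**Lemma 3** (One over-relaxed step). Let $0<\beta<\beta^*(\nu,L)$. There are $w\in(0,1/\nu)$ and $M_0\ge1$ with the following property. Let $h$ be convex and $L$-Lipschitz, let $v\in\partial h(z)$ and $\ell\in\mathbb R$, and put $\lambda=\beta(h(z)-\ell)_+/(1+\|v\|^2)$. If
$$T\ge1,\qquad\ell\ge h(\hat x)+T-2,\qquad M\ge\max\{M_0,\|z-\hat x\|\},$$
then
$$\|z-\lambda v-\hat x\|\le M(1+\lambda/T)^w.$$

*Proof.* Put $\chi=(1+L^2)/\beta$, so that $\chi>\phi(\nu,L)$. By continuity, there are $w\in(0,1/\nu)$ and $\varepsilon\in(0,1)$ with $\chi\ge\phi(1/w,L/\sqrt{1-\varepsilon})$. Taking $\mu=(1+1/\rho)^w$ in (3) gives
$$\frac{L^2}{(1-\varepsilon)(\chi+\rho)}-1\le(1+1/\rho)^w\quad\text{for all }\rho>0. \tag{5}$$

We may assume $\lambda>0$. Let $b=\|v\|\le L$ and $Q=T+\lambda(1+b^2)/\beta$. By convexity,
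$$v^T(z-\hat x)\ge h(z)-h(\hat x)\ge Q-2.$$

*Case 1: $Q\ge2/\varepsilon$.* Then $q=(1-\varepsilon)Q$ satisfies $0<q\le v^T(z-\hat x)\le bM$, and
$$\|z-\lambda v-\hat x\|^2\le M^2+\lambda(\lambda b^2-2q).$$
If $\lambda b^2\le2q$, we are done. Otherwise, multiply the last term by $b^2M^2/q^2\ge1$ and complete the square to obtain
$$\|z-\lambda v-\hat x\|\le M\Big(\frac{\lambda b^2}q-1\Big).$$
With $\rho=T/\lambda$,
$$\frac{\lambda b^2}q=\frac{b^2}{(1-\varepsilon)\big(\rho+(1+b^2)/\beta\big)}\le\frac{L^2}{(1-\varepsilon)(\rho+\chi)},$$
because the middle expression increases with $b$. Now apply (5).

*Case 2: $Q<2/\varepsilon$.* Then $T\le2/\varepsilon$ and $\lambda\le2\beta/\varepsilon$. On this range $(1+\lambda/T)^w\ge1+c_1\lambda$ for a constant $c_1>0$. Since $\|z-\lambda v-\hat x\|\le M+L\lambda$, it suffices to take $M_0=\max\{1,L/c_1\}$. $\square$

We also use the standard estimate for the random step (Nedić, 2011, Lemma 1). For $\hat x\in X_0$,
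$$\|z_j^k-\hat x\|^2\le\|y_j^k-\hat x\|^2-\frac{2-\beta_0}{\beta_0}\|z_j^k-y_j^k\|^2. \tag{6}$$

**Lemma 4** (Bounded total correction). Let $k<k'$ and $\hat\theta=(\hat x,\hat t)\in\Theta_0$. Put
$$d=\max_i\|\theta_i^k-\hat\theta\|+\sum_{s=k}^{k'-1}\zeta_s.$$
On every sample path,
$$\sum_{s=k}^{k'-1}\sum_j\lambda_j^s\le Cd,\qquad\|\theta_i^s-\hat\theta\|\le Cd\quad\text{for all }i\text{ and }k\le s\le k'.$$

*Proof.* Divide the states, $\hat\theta$, the steps and $X$ by $d$, and replace each objective or constraint function $h$ by $h(d\,\cdot)/d$. This preserves (2) and all Lipschitz constants, so we may assume $d=1$.

Let $d_0=\max_i\|\theta_i^k-\hat\theta\|$, and remove the drift by setting
$$T_i^s=t_i^s-\hat t+\Big(1+d_0+\sum_{u=k}^{s-1}\zeta_u\Big)1_n,\qquad P_j^s=\sum_ia_{ji}^sT_i^s.$$
The entries of $T_i^k$ lie in $[1,3]$, and $T_j^{s+1}=P_j^s+\lambda_j^se_j$. Hence all entries stay at least $1$. Since $d=1$ and $[\hat t]_j\ge f_j(\hat x)$,
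$$[p_j^s]_j\ge f_j(\hat x)+[P_j^s]_j-2\qquad(k\le s<k'). \tag{7}$$

Let $w_j<1/\nu_j$ be the exponent that Lemma 3 gives for node $j$, and let $M_0$ be the largest of the corresponding constants. Then $W=\sum_jw_j<1$, so
$$\Phi(T)=M_0\prod_{j=1}^n[T]_j^{w_j}$$
is concave on the positive orthant. We claim that
$$\|x_i^s-\hat x\|\le\Phi(T_i^s)\qquad\text{for all }i\text{ and }k\le s\le k'. \tag{8}$$
This holds at $s=k$, because $d_0\le1\le M_0$. Suppose it holds at $s$. Concavity of $\Phi$ and (6) give
$$\|z_j^s-\hat x\|\le\|y_j^s-\hat x\|\le\Phi(P_j^s).$$
By (7), Lemma 3 applies with $T=[P_j^s]_j$ and $M=\Phi(P_j^s)\ge M_0$. Since $\Pi_X$ is nonexpansive and fixes $\hat x$,
$$\|x_j^{s+1}-\hat x\|\le\Phi(P_j^s)\Big(1+\frac{\lambda_j^s}{[P_j^s]_j}\Big)^{w_j}=\Phi(T_j^{s+1}).$$
This proves (8).

Let $R$ be the largest entry of any $T_i^s$ with $k\le s\le k'$. If $\lambda_j^s>0$, then (2c) and (7) give
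$$0<\lambda_j^s\le\beta_j\big(L_jM_0R^W+2-[P_j^s]_j\big).$$
The corrected entry therefore satisfies
$$[P_j^s]_j+\lambda_j^s\le(1+\beta_j)(L_jM_0R^W+2).$$
Every other entry at a time $s>k$ is an average of earlier ones. Hence $R\le\max\{3,CR^W\}$, and $R\le C$ because $W<1$. Together with (8), this bounds $\|\theta_i^s-\hat\theta\|$.

Finally, by Lemma 1, the quantity $\sum_i\pi_i^s[T_i^s]_j\in[1,R]$ increases at step $s$ by $\pi_j^{s+1}\lambda_j^s\ge\eta\lambda_j^s$. Thus $\sum_s\lambda_j^s\le R/\eta$. $\square$

For the remaining estimates, put $\bar\theta^k=\sum_i\pi_i^k\theta_i^k$ and
$$\Lambda_k=\sum_j(\lambda_j^k)^2,\qquad\sigma_k=\sum_j\Big(\|z_j^k-y_j^k\|^2+\|x_j^{k+1}-z_j^k+\lambda_j^kv_j^k\|^2\Big).$$

**Lemma 5** (Quadratic inequality). For $\hat\theta\in\Theta_0$, let $V_k=\sum_i\pi_i^k\|\theta_i^k-\hat\theta\|^2$. With $b_0=\eta\min\{1,(2-\beta_0)/\beta_0\}$, on every sample path,
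$$V_{k+1}\le V_k-2\zeta_kc^T(\bar\theta^k-\hat\theta)+n\zeta_k^2+C\Lambda_k-b_0\sigma_k. \tag{9}$$

*Proof.* We follow the squared distance to $\hat\theta$ through (2). After mixing and the drift, it is at most
$$\sum_ia_{ji}^k\Big(\|\theta_i^k-\hat\theta\|^2-2\zeta_kc^T(\theta_i^k-\hat\theta)\Big)+n\zeta_k^2.$$
The random step obeys (6). The fixed step subtracts $\lambda_j^k(v_j^k,-e_j)$. When $\lambda_j^k>0$,
$$(v_j^k,-e_j)^T\big((z_j^k,p_j^k)-\hat\theta\big)\ge f_j(z_j^k)-[p_j^k]_j>0,$$
so this step adds at most $(1+L_j^2)(\lambda_j^k)^2$. The projection $\Pi_X$ subtracts at least the square of its displacement. Multiply by $\pi_j^{k+1}$, sum over $j$, and use Lemma 1. $\square$

The next proof passes from a uniform bound on sums to a contraction, as in Datko (1972).

**Proposition 1** (Feasibility and consensus). Let
$$\Delta_k=\min_{\hat\theta\in\Theta_0}\max_i\|\theta_i^k-\hat\theta\|.$$
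Then $\sum_k\mathbb E\Delta_k^2<\infty$.

*Proof.* Fix a window $k\le s<k+N$, and let $Z$ be the sum of its step sizes. Let $\hat\theta$ attain $\Delta_k$, and put $d=\Delta_k+Z$.

*Step 1: the moves in the window.* Lemma 4 gives $\sum_s\Lambda_s\le Cd^2$ and $\|\bar\theta^s-\hat\theta\|\le Cd$. Summing (9) then gives $\sum_s\sigma_s\le Cd^2$.

Let $\delta_s=\max_{i,j}\|\theta_i^s-\theta_j^s\|$. We can write
$$\theta_j^{s+1}=\sum_ia_{ji}^s\theta_i^s-\zeta_sc+\epsilon_j^s,\qquad\|\epsilon_j^s\|^2\le C(\sigma_s+\Lambda_s).$$
The drift is the same at all nodes, so Lemma 1 gives
$$\delta_s\le C\xi^{s-k}\delta_k+C\sum_{u=k}^{s-1}\xi^{s-1-u}\sqrt{\sigma_u+\Lambda_u}.$$
Since $\delta_k\le2d$, Young's convolution inequality yields
$$\sum_{s=k}^{k+N-1}(\delta_s^2+\sigma_s+\Lambda_s)\le Cd^2, \tag{10}$$
with $C$ independent of $N$.

*Step 2: the moves control the distance.* Write $\theta_1^s=(x,t)$, where $x\in X$. Project $x$ onto $X_0$, and raise the entries of $t$ as far as needed to reach $\Theta_0$. By Assumption 2,
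$$\Delta_s\le\delta_s+C\max_{j,l}g_j^l(x)_++C\max_j(f_j(x)-[t]_j)_+.$$
We have $g_j^l(x)\le g_j^l(y_j^s)+D\delta_s$. Constraint $l$ is drawn with probability $1/\tau_j$, and then $\|z_j^s-y_j^s\|\ge\beta_0g_j^l(y_j^s)_+/D$. For the epigraph constraints,
$$f_j(x)-[t]_j\le\frac{1+L_j^2}{\beta_j}\lambda_j^s+L_j\|z_j^s-y_j^s\|+(1+L_j)\delta_s.$$
The draws at time $s$ are independent of the past. Therefore
$$\mathbb E\Delta_s^2\le C\,\mathbb E(\delta_s^2+\sigma_s+\Lambda_s). \tag{11}$$

*Step 3: contraction.* Applying Lemma 4 from time $s$ gives $\Delta_{k+N}\le C(\Delta_s+Z)$ for each $s$ in the window. Square this, average over $s$, and use (10) and (11):
$$\mathbb E\Delta_{k+N}^2\le\frac CN\,\mathbb E\Delta_k^2+CZ^2.$$
Fix $N\ge2C$. Each $\mathbb E\Delta_k^2$ is finite by Lemma 4, and $Z^2\le N\sum_{s=k}^{k+N-1}\zeta_s^2$. Summing over $k$ proves the claim. $\square$

**Proof of Theorem 1.** Fix a sample path with $\sum\Delta_k^2<\infty$. Lemma 4 with $k'=k+1$ gives $\Lambda_k\le C(\Delta_k+\zeta_k)^2$. Thus $\sum\Lambda_k$ and $\sum\zeta_k\Delta_k$ are finite.

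Let $\theta^*$ be any solution of the epigraph form. Since $\bar\theta^k$ is within $\Delta_k$ of $\Theta_0$, we have $c^T(\bar\theta^k-\theta^*)\ge-\sqrt n\,\Delta_k$. With $\hat\theta=\theta^*$, inequality (9) gives
$$V_{k+1}\le V_k-2\zeta_k|c^T(\bar\theta^k-\theta^*)|+C(\zeta_k\Delta_k+\zeta_k^2+\Lambda_k).$$
Hence $V_k$ converges for every solution $\theta^*$, and $\sum\zeta_k|c^T(\bar\theta^k-\theta^*)|<\infty$.

In particular, $\bar\theta^k$ is bounded. Since $\sum\zeta_k=\infty$ and $\Delta_k\to0$, a subsequence converges to a solution $\theta^\infty$. Now take $\theta^*=\theta^\infty$. Because $\delta_k\le2\Delta_k\to0$, the sequence $V_k$ tends to zero along that subsequence, and hence altogether. As $\pi_i^k\ge\eta$, every $\theta_i^k$ tends to $\theta^\infty$. $\square$

## 5. Illustrative Examples

In this section there are no local constraints, the network is fixed, and $\beta_j=\beta$. All states start at zero, as in Xie et al. (2017). We write $S_k=\zeta_0+\dots+\zeta_k$.

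### 5.1 Divergence above the threshold

Let $X=\mathbb R$ and $f_j(x)=L|x-1|$ for all $j$.

**Theorem 2** (Sharpness). Let $A$ be row-stochastic, and suppose that $r_s=[A^s]_{jj}$ does not depend on $j$. Put $r(\mu)=\sum_{s\ge1}r_s\mu^{-s}$. If some $\mu>1$ satisfies
$$\frac{1+L^2}\beta\le\frac{L^2}{\mu+1}-r(\mu), \tag{12}$$
then $|x_j^k-1|\ge\mu^k$ for all $j$ and $k$, whatever the nonnegative step sizes.

In particular, for every $\beta>\beta^*(n,L)$, D-RFP diverges exponentially on a directed ring with $n$ nodes that satisfies Assumption 1.

*Proof.* Put $\gamma=\beta/(1+L^2)$. We show by induction that all nodes share the same $x^k$ and $\lambda^k$, and that $M_k=|x^k-1|$ satisfies
$$M_{k+1}=L\lambda^k-M_k\ge\mu M_k.$$
Note that $M_0=1$. Suppose the claim holds at all times before $k$. By (2),
$$[p_j^k]_j=-S_k+\sum_{s=1}^kr_s\lambda^{k-s}.$$
This is the same for all $j$, so $\lambda^k$ and $x^{k+1}$ are also the same. The induction hypothesis gives
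$$L\lambda^{k-s}=M_{k-s}+M_{k-s+1}\le(1+\mu)\mu^{-s}M_k.$$
Hence, by (12),
$$L\lambda^k\ge\gamma\big(L^2-(1+\mu)r(\mu)\big)M_k\ge(1+\mu)M_k.$$
The step therefore crosses the point $1$ and lands at distance $L\lambda^k-M_k\ge\mu M_k$.

Now let $\beta>\beta^*(n,L)$, and choose $\mu>1$ with $1/\gamma<L^2/(\mu+1)-1/(\mu^n-1)$. Take $A=\varepsilon I+(1-\varepsilon)J$, where $J$ is the cyclic permutation matrix. By dominated convergence, as $\varepsilon\to0$,
$$r(\mu)\to\sum_{i\ge1}\mu^{-in}=\frac1{\mu^n-1}.$$
So (12) holds for small $\varepsilon>0$. $\square$

**Remark 2.** The example explains (3). If the error grows by a factor $\mu$ per step, then $1/(\mu^n-1)$ is the relative size of a node's own past corrections, which return to it after each trip around the ring. The ring is doubly stochastic, so imbalance is not the cause of divergence. Fast mixing does not prevent it either. For $A=1_n1_n^T/n$ and $L>n^{-1/2}$, condition (12) gives divergence whenever
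$$\beta\ge\frac{2(1+L^2)}{(L-n^{-1/2})^2}.$$

### 5.2 What over-relaxation gains

Consider the complete unbalanced digraph $A=1_n\pi^T$, with $1/(3n)\le\pi_j\le2/n$. All nodes then compute the same $y^k$ and $p^k$.

Let $X$ be a closed convex subset of the unit ball containing $0$. Let the $h_j$ be convex and 1-Lipschitz with $h_j(0)=0$. The goal is to minimize $H=\frac1n\sum_jh_j$ over $X$, and we denote the minimum by $H^*$. To allow every tuning, D-RFP is run on $f_j=\kappa h_j$, with a free scale $\kappa>0$.

**Theorem 3** (Speed-up).

(a) Take $\kappa=n^{-1/2}$, $\beta=n/3$ and $\zeta_k=1/(3\sqrt{nK})$ for $k<K$. Then
$$H\Big(\frac1K\sum_{k<K}y^k\Big)-H^*\le\frac6{\sqrt K}.$$

(b) If $5$ divides $n$, there is an instance with the following property. For every $\kappa>0$, $\beta>0$ and nonnegative step sizes, each convex combination of the $y^k$ with $k\le n/(8\beta)$ has error at least $3/25$.

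*Proof.* (a) We use the argument for parallel projections cited in Section 1. Let $x^*$ be a minimizer, and put
$$\bar t^k=\sum_i\pi_it_i^k,\qquad U_k=\|y^k-x^*\|^2+\|\bar t^k-f(x^*)\|^2,\qquad\rho_j=(f_j(y^k)-[p^k]_j)_+.$$
We have $[\bar t^{k+1}]_j=[p^k]_j+\pi_j\lambda_j^k$. By convexity,
$$U_{k+1}\le\|y^k-x^*\|^2+\|p^k-f(x^*)\|^2-\sum_j\pi_j\lambda_j^k\big(2\rho_j-(\kappa^2+\pi_j)\lambda_j^k\big).$$
Since $n\rho_j/6\le\lambda_j^k\le n\rho_j/3$ and $\kappa^2+\pi_j\le3/n$, the last sum is at least $\sum_j\rho_j^2/18$. Moreover,
$$\|p^k-f(x^*)\|^2\le\|\bar t^k-f(x^*)\|^2-2\zeta_k\Big(F(y^k)-F(x^*)-\sum_j\rho_j\Big).$$
Using $2\zeta_k\rho_j-\rho_j^2/18\le18\zeta_k^2$, we obtain
$$2\zeta_k\big(F(y^k)-F(x^*)\big)\le U_k-U_{k+1}+18n\zeta_k^2.$$
Sum over $k<K$, and use $U_0\le2$, $F=\sqrt n\,H$ and Jensen's inequality.

(b) Let $X=[-1,1]$. Give $2n/5$ nodes the objective $h_j=x$ and weight $2/n$. Give the others $h_j=-x$ and weight $1/(3n)$. Then $H=-x/5$, so it suffices to show that $y^k\le2/5$ for $k\le n/(8\beta)$.

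Let $\lambda_+^k$ and $\lambda_-^k$ be the corrections of the two groups, and put $\gamma=\beta/(1+\kappa^2)$. Then
$$y^{k+1}=\tfrac45\max\{y^k-\kappa\lambda_+^k,-1\}+\tfrac15\min\{y^k+\kappa\lambda_-^k,1\}.$$
All entries of $p^u$ are at least $-S_u$, so $\lambda_+^u\le\beta(\kappa+S_k)$ for $u\le k$. For $k\le n/(8\beta)$ and $j$ in the first group, it follows that
$$[p^k]_j=-S_k+\frac2n\sum_{u<k}\lambda_+^u\le-S_k+\frac{\kappa+S_k}4.$$
If $y^k\ge1/4$, then $\lambda_+^k\ge\frac34\gamma S_k$ and $\lambda_-^k\le\gamma S_k$. In this case $y^{k+1}\le\max\{y^k,-3/5\}=y^k$. If $y^k<1/4$, then $y^{k+1}\le1/5+1/5$. Since $y^0=0$, the claim follows by induction. $\square$

Thus every tuning with $\beta\le2$ needs at least $n/16$ iterations on this class, and a bound independent of $n$ requires $\beta=\Omega(n)$. The choice in (a) satisfies $\beta=n/3<2+2/\kappa^2$. By Theorem 1, the same scale and relaxation, with step sizes as in Assumption 3, converge on every network that satisfies Assumption 1.

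## 6. Conclusions

For $n$ nodes with $L$-Lipschitz objectives, the fixed projection of D-RFP can be over-relaxed up to $\beta^*(n,L)$ and no further. The directed ring is the worst network. On complete unbalanced digraphs, the enlarged range removes a factor of order $n$ from the iteration count.

We have not settled the boundary case $\beta=\beta^*(n,L)$ for $n\ge2$, nor shown that the condition of Theorem 1 is necessary when the nodes use different parameters. The exact threshold of an individual digraph also remains open.
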